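\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\prof}{\textnormal{\textsf{profit}}}
\newcommand{\flow}{\textnormal{\textsc{Flow-Mech}}}
\newcommand{\hedge}{\textnormal{\textsc{Hedge}}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Bilateral Trade against a Smooth Adversary, without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker who repeatedly mediates between a seller and a buyer would like to earn
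as much as the best truthful mechanism. Di Gregorio, D\"utting, Fusco, and
Schwiegelshohn proved that regret $\frac{20}{\sigma}\sqrt T\log T$ is achievable
against a $\sigma$-smooth adversary, by chaining over an exponentially large tree
of experts algorithms.

We give a shorter proof of this theorem, with the same constant, that uses one
grid and one entropy-regularized learner. It rests on a geometric identity: the
profit of a mechanism is determined by the length of a piece of its boundary and
the angle under which the valuation pair sees that piece. The multiscale analysis
is thereby replaced by one integral in polar coordinates. The learner admits a
polynomial-time implementation, and its regret improves to
$20\sqrt{T/\sigma}\log(T/\sigma)$ when $\sigma$ is known.
\end{abstract}

\section{Introduction}

A seller owns a good, a buyer wants it, and each of them knows privately how much
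it is worth to them. A broker collects their bids, decides whether they trade,
and keeps the difference between the two payments \citep{MyersonS83}. The
broker's mechanism must make truthful bidding a dominant strategy, and must never
leave an agent worse off for taking part.

In the online version of the problem, the broker meets $T$ pairs of agents in
turn and competes with the most profitable fixed mechanism. The optimal regret is
$\tilde\Theta(\sqrt T)$ for i.i.d.\ valuations and linear for arbitrary ones
\citep{DiGregorioDFS25}. \citet{DiGregorioDFS26} showed that the first rate
survives when the distribution changes in every round, provided that its density
stays below $1/\sigma$. Their theorem is the subject of this paper.

The difficulty lies in the size of the benchmark class. A mechanism is described
by an arbitrary increasing curve through the unit square, which separates the
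bids that trade from those that do not. Even on an $n\times n$ grid, there are
$\binom{2n}{n}$ such curves.

\subsection{Our Result}

We give a self-contained proof of Theorem~1 of \citet{DiGregorioDFS26}: there is
a learner that does not know $\sigma$ and has regret at most
$\frac{20}{\sigma}\sqrt T\log T$ (Theorem~\ref{thm:main}). Our learner, \flow, is
follow-the-regularized-leader with one weight per edge of the grid.

Both proofs use a rounding step and a textbook potential argument. On top of
these, the original proof needs a two-sided $L^1$ approximation of the payments,
a count of the mechanisms at each scale, a tree of learners with recursively
defined rewards and level-dependent rates, and an induction along that tree. We
replace all of this by an identity (Lemma~\ref{lem:angle}) and an integral
(Lemma~\ref{lem:moment}).

The argument also bears on the two questions that \citet{DiGregorioDFS26} leave
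open. It shows that their rate is attainable in time polynomial in $T$
(Proposition~\ref{prop:time}). For known $\sigma$, it also reduces the factor
$1/\sigma$ to $1/\sqrt\sigma$, up to a logarithm.

\subsection{Technical Challenges}
\label{subsec:challenges}

\xhdr{Too Many Experts.} Rounding to an $n\times n$ grid costs
$O(T/(\sigma n))$, which calls for $n\approx\sqrt T$. However, the guarantee of
\hedge{} over all grid mechanisms is of order $\sqrt{nT}$, and balancing the two
terms gives only $T^{2/3}$. This is why \citet{DiGregorioDFS26} work with all
dyadic grids at once.

\xhdr{Weights on Edges.} A grid mechanism is a path of $2n$ edges. Suppose that
its profit at the valuation pair $v$ is a sum of edge rewards $g_v(e)\le1$.
Entropic regularization of the edge probabilities then gives regret at most
\[
  \underbrace{2n\log(n+1)}_{\text{range of the entropy}}
  \;+\;
  \underbrace{2nT\cdot\max\nolimits_{t,e}\E{g_{v^t}(e)^2}}_{\text{second-order term}}
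\]
against every path. The obvious rewards charge the two payments to the two edges
that set the prices. Their second moments are of order $1/n$, so the last term is
linear in $T$, and tuning a learning rate only leads back to $T^{2/3}$.

\xhdr{Spreading the Profit.} We may use any other rewards that have the same sum
along every path. When $v$ trades, the path sweeps exactly a right angle around
$v$, from south to east. We therefore share the gain from trade among the edges
in proportion to the angles they subtend. An edge at distance $r$ from $v$
receives $O(1/(nr))$. Since $1/r^2$ diverges only logarithmically in the plane,
the second moments drop to $O(\log n/(\sigma n^2))$, and $n\approx\sqrt T$ gives
the theorem.

\subsection{Additional Related Work}

\xhdr{Learning Truthful Mechanisms.} The view of mechanisms as grid paths with
additive edge rewards, and the inner rounding of Lemma~\ref{lem:round}, come from
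the work of \citet{AggarwalBDF24} on joint ads, which obtains regret $O(T^{2/3})$
efficiently. \citet{DiGregorioDFS26} use the same rounding and tile count for
bilateral trade, and combine them with the algorithmic chaining of
\citet{CesaBianchiGGG17}. The later papers of \citet{BrustleDFL26} and
\citet{CastiglioniLM26} study profit against a different benchmark, the best pair
of posted prices.

\xhdr{Online Shortest Paths.} Our learner is the follow-the-regularized-leader
form of Component Hedge \citep{KoolenWK10}, and Lemma~\ref{lem:ftrl} is its
standard analysis. The idea of analyzing such a learner through modified but
equivalent rewards is known as loss shifting \citep{JinHL21}. Our contribution is
the choice of the rewards, which joins two classical facts. Profit is gain from
trade minus the agents' information rents \citep{MyersonS83}, and a unit flow
spread radially in the planar grid has logarithmic energy
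\citep[see][Chapter~2]{LyonsP16}.

\xhdr{Smoothed Online Learning.} The general regret bounds of
\citet{HaghtalabRS24}, \citet{BlockDGR22}, and \citet{VoitovychBRS26} are stated
in terms of the VC or fat-shattering dimension. They do not apply directly here,
because the latter is infinite for profit functions
\citep[Appendix~A]{DiGregorioDFS26}.

\section{Model and Preliminaries}

We work in the model of \citet{DiGregorioDFS26}. A valuation pair is a point
$v=(v_s,v_b)\in[0,1]^2$, with the seller on the horizontal axis. Logarithms are
natural, and the horizon $T\ge2$ is known.

\xhdr{Mechanisms.} As in that paper, the class $\cM$ of dominant-strategy
incentive compatible and individually rational mechanisms is taken in its
standard geometric form \citep{Myerson81}.

\begin{definition}[Mechanisms and Profit]
\label{def:mech}
A mechanism $M\in\cM$ is given by a closed allocation region
$A\subseteq[0,1]^2$ that is monotone: $v\in A$ implies
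$[0,v_s]\times[v_b,1]\subseteq A$. The pair $v$ trades if $v\in A$. In that case
the seller receives $p(v)$ and the buyer pays $q(v)$, where
\[
  p(v)=\max\{x:(x,v_b)\in A\},\qquad q(v)=\min\{y:(v_s,y)\in A\},
\]
and $\prof(M,v)=q(v)-p(v)\in[-1,1]$. If $v\notin A$, then $\prof(M,v)=0$.
\end{definition}

\xhdr{Smooth Adversary.} For $\sigma\in(0,1]$, a random point of $[0,1]^2$ is
\emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$. The adversary
chooses independent $\sigma$-smooth points $v^1,\dots,v^T$, whose distributions
may differ. In round $t$, the learner commits to a mechanism $M^t\in\cM$, then
observes $v^t$ and earns $\prof(M^t,v^t)$.

\xhdr{Regret.} The regret $R_T$ of a learner is the supremum, over all such
adversaries and all $M\in\cM$, of
\[
  \sum_{t=1}^T\E{\prof(M,v^t)-\prof(M^t,v^t)}.
\]

\section{The Staircase Mechanisms}

Fix an integer $n\ge1$ and cut the unit square into $n^2$ closed tiles of side
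$1/n$. Let $E$ be the set of the $2n(n+1)$ tile sides, directed rightwards or
upwards. A point is \emph{generic} if it lies on no grid line; a smooth random
point is almost surely generic. We write $Q_v=[v_s,1]\times[0,v_b]$ for the
quadrant to the south-east of $v$.

\begin{definition}[Staircase Mechanisms]
A staircase $P$ is a directed path of $2n$ edges from $(0,0)$ to $(1,1)$. Its
mechanism $M_P\in\cM$ has allocation region $\{v:P\cap Q_v\neq\emptyset\}$, the
part of the square on or to the north-west of $P$.
\end{definition}

Both coordinates are non-decreasing along a staircase. So, if a generic $v$
trades under $M_P$, then $P$ enters $Q_v$ due south of $v$ and leaves it for good
due east of $v$ (see Figure~\ref{fig:angle}). By Definition~\ref{def:mech}, these
two crossings set the prices:
\begin{equation}
\label{eq:arc}
  P\cap Q_v\ \text{ is the arc of $P$ from $(v_s,q(v))$ to $(p(v),v_b)$.}
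\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8]
  \fill[blue!8] (1.4,0) rectangle (6,4.5);
  \fill[orange!45] (1.4,4.5) -- (3,2) -- (4,2) -- cycle;
  \draw[gray!45] (0,0) grid (6,6);
  \draw[thick] (0,0)--(0,1)--(2,1)--(2,2)--(4,2)--(4,3)--(5,3)--(5,6)--(6,6);
  \draw[line width=2pt,blue!70!black]
      (1.4,1)--(2,1)--(2,2)--(4,2)--(4,3)--(5,3)--(5,4.5);
  \draw[dashed] (1.4,1)--(1.4,4.5)--(5,4.5);
  \fill (1.4,4.5) circle (2.5pt) node[above left] {$v$};
  \fill (1.4,1) circle (2.5pt) node[below] {$(v_s,q)$};
  \fill (5,4.5) circle (2.5pt) node[above left] {$(p,v_b)$};
  \node[below] at (3.5,2) {$e$};
  \node at (5.5,0.5) {$Q_v$};
\end{tikzpicture}
\caption{Seen from $v$, the bold arc fills a right angle; the wedge is the share
of the edge $e$. The length of the arc is $(p-v_s)+(v_b-q)$, the total surplus
left to the two agents.}
\label{fig:angle}
\end{figure}

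We first check that it suffices to compete with staircases. A one-sided bound is
enough for us, so we never have to estimate how far rounding moves the prices.

\begin{lemma}[Rounding]
\label{lem:round}
For every $M\in\cM$ there is a staircase $P$ such that
$\E{\prof(M,v)-\prof(M_P,v)}\le\frac{2}{\sigma n}$ for every $\sigma$-smooth $v$.
\end{lemma}

\begin{proof}
Let $A$ be the region of $M$, and let $B$ be the union of the tiles contained in
$A$. By monotonicity, these are the tiles above some staircase $P$. Let $v$ be
generic. If $v\notin A$, both profits vanish. If $v\in B$, the two endpoints in
\eqref{eq:arc} lie in $B\subseteq A$, so $M$ charges the buyer no more than $M_P$
does, and pays the seller no less. Thus $M$ can earn more than $M_P$ only if
$v\in A\setminus B$, and then by at most $1$.

In that case $v$ is interior to a tile not contained in $A$, while all tiles
further to the north-west on the same diagonal are contained in $A$. Each of the
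$2n-1$ diagonals therefore holds at most one such tile, and these tiles have
total probability at most $(2n-1)/(\sigma n^2)$.
\end{proof}

We now distribute the profit of a staircase over its edges.

\begin{definition}[Edge Rewards]
\label{def:reward}
For generic $v$ and $e\in E$, let $\ell_v(e)\in[0,1/n]$ be the length of the
segment $e\cap Q_v$, and let $\alpha_v(e)\in[0,1]$ be the angle that this segment
subtends at $v$, divided by $\pi/2$. Both are zero if the segment is empty. The
reward of $e$ is
\[
  g_v(e)=(v_b-v_s)\,\alpha_v(e)-\ell_v(e).
\]
For non-generic $v$ we set $g_v=0$. In all cases $g_v(e)\le1$.
\end{definition}

\begin{lemma}[Angle Identity]
\label{lem:angle}
For every staircase $P$ and generic $v$, we have
$\prof(M_P,v)=\sum_{e\in P}g_v(e)$.
\end{lemma}

\begin{proof}
If $v$ does not trade, then $P$ misses $Q_v$ and both sides are zero. Otherwise,
let a point travel along the arc \eqref{eq:arc}. It moves only right and up, so
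the ray from $v$ to it turns monotonically from south to east. Hence
$\sum_{e\in P}\alpha_v(e)=1$. For the same reason, the arc has length
$\sum_{e\in P}\ell_v(e)=(p(v)-v_s)+(v_b-q(v))$. Therefore
\[
  \sum_{e\in P}g_v(e)=(v_b-v_s)-(p(v)-v_s)-(v_b-q(v))=q(v)-p(v).\qedhere
\]
\end{proof}

\begin{lemma}[Second Moment]
\label{lem:moment}
For every edge $e$ and $\sigma$-smooth $v$, we have
$\E{g_v(e)^2}\le\frac{13\log(3n)}{\sigma n^2}$.
\end{lemma}

\begin{proof}
Let $r\le\sqrt2$ be the distance from $v$ to the midpoint of $e$. The edge lies
in the disc of radius $\frac1{2n}$ around its midpoint. For $r\ge1/n$, this disc
subtends at $v$ the angle $2\arcsin\frac1{2nr}\le\frac{\pi}{2nr}$. Thus
$\alpha_v(e)\le\min\{1,\frac1{nr}\}$, and polar coordinates give
\[
  \E{\alpha_v(e)^2}
  \le\frac1\sigma\int_0^{\sqrt2}\min\Big\{1,\frac1{n^2r^2}\Big\}\,2\pi r\,dr
  =\frac{\pi\,(1+\log2+2\log n)}{\sigma n^2}.
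\]
Since $g_v(e)^2\le2\alpha_v(e)^2+2/n^2$, we get
$\sigma n^2\,\E{g_v(e)^2}\le 2\pi(1+\log2)+2+4\pi\log n\le13+13\log n$, which is
at most $13\log(3n)$.
\end{proof}

\section{Flow Mechanism}

Let $\one_P\in\{0,1\}^E$ be the incidence vector of the staircase $P$, and let
$\cK$ be the convex hull of these vectors. A point $w\in\cK$ lists the edge
probabilities of a random staircase, so $\sum_e w(e)=2n$. Define
$H(w)=-\sum_e w(e)\log w(e)$, with $0\log0=0$. The coordinates of $w$ have average
$1/(n+1)$, so Jensen's inequality gives $H(w)\le2n\log(n+1)$. Moreover,
$H(\one_P)=0$.

\xhdr{The algorithm: \flow.} The learner maximizes past profit plus $H$. Its only
parameter is $n$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\flow. In each round $t=1,\dots,T$:
\begin{enumerate}
\item Let $w^t$ be the maximizer over $\cK$ of
      $F_t(w)=H(w)+\sum_{\tau<t}\ip{g^\tau}{w}$.
\item Draw a staircase $P^t$ with edge probabilities $w^t$, and post
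      $M^t=M_{P^t}$.
\item Observe $v^t$ and set $g^t=g_{v^t}$.
\end{enumerate}
\end{minipage}}
\end{center}

\xhdr{The analysis of \flow.} The next lemma is the usual second-order bound for
entropic regularization. The only property of the rewards that it uses is
$g^t(e)\le1$.

\begin{lemma}[Regret against Staircases]
\label{lem:ftrl}
For every staircase $P$ and every sequence of valuations,
\[
  \sum_{t=1}^T\ip{g^t}{\one_P-w^t}
  \le2n\log(n+1)+\sum_{t=1}^T\sum_{e\in E}w^t(e)\,g^t(e)^2.
\]
\end{lemma}

\begin{proof}
All coordinates of each $w^t$ are positive, because every edge lies on some
staircase and $-x\log x$ has slope $+\infty$ at $0$. Fix $t$, and write $w=w^t$,
$u=w^{t+1}$, and $g=g^t$. The optimality of $w$ gives
$\ip{\nabla F_t(w)}{u-w}\le0$. Using $\sum_eu(e)=\sum_ew(e)$, we obtain
\[
  F_t(u)-F_t(w)\le F_t(u)-F_t(w)-\ip{\nabla F_t(w)}{u-w}
  =\sum_eu(e)\log\frac{w(e)}{u(e)}.
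\]
Adding $\ip gu$ to both sides yields
\begin{align*}
  F_{t+1}(u)-F_t(w)
  &\le\sum_eu(e)\log\frac{w(e)\exp(g(e))}{u(e)}\\
  &\le\sum_e\big(w(e)\exp(g(e))-u(e)\big)\tag{$\log x\le x-1$}\\
  &\le\ip gw+\sum_ew(e)\,g(e)^2.\tag{$\exp(x)\le1+x+x^2$ for $x\le1$}
\end{align*}
Summed over $t$, the left side telescopes to $F_{T+1}(w^{T+1})-F_1(w^1)$. The
claim follows, since $F_{T+1}(w^{T+1})\ge F_{T+1}(\one_P)=\sum_t\ip{g^t}{\one_P}$
and $F_1(w^1)=H(w^1)\le2n\log(n+1)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $T\ge2$ and $n=\lceil2\sqrt T\rceil$. For every $\sigma\in(0,1]$, the regret
against the $\sigma$-smooth adversary satisfies
\[
  R_T(\flow)\le\frac{20}{\sigma}\sqrt T\log T.
\]
With $n=\lceil2\sqrt{T/\sigma}\rceil$ instead, the regret is at most
$20\sqrt{T/\sigma}\,\log(T/\sigma)$.
\end{theorem}

\begin{proof}
Fix an adversary and $M\in\cM$, and let $P$ be the staircase given by
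Lemma~\ref{lem:round}. The point $v^t$ is almost surely generic, and it is
independent of $(w^t,P^t)$. Lemma~\ref{lem:angle} therefore gives
$\E{\prof(M^t,v^t)}=\E{\ip{g^t}{\one_{P^t}}}=\E{\ip{g^t}{w^t}}$. For any $n$, it
follows that
\begin{align*}
  \sum_{t=1}^T&\E{\prof(M,v^t)-\prof(M^t,v^t)}\\
  &\le\frac{2T}{\sigma n}+\sum_{t=1}^T\E{\ip{g^t}{\one_P-w^t}}
     \tag{Lemmas~\ref{lem:round} and~\ref{lem:angle}}\\
  &\le\frac{2T}{\sigma n}+2n\log(n+1)
     +\sum_{t=1}^T\sum_{e\in E}\E{w^t(e)}\E{g^t(e)^2}
     \tag{Lemma~\ref{lem:ftrl}, independence}\\
  &\le\Big(2n+\frac{28\,T}{\sigma n}\Big)\log(3n).
     \tag{Lemma~\ref{lem:moment}, $\sum_ew^t(e)=2n$}
\end{align*}
Now take $n=\lceil2\sqrt T\rceil\le3\sqrt T$. If $T\ge81$, then $3n\le T$, and
the last line is at most
$(6+14/\sigma)\sqrt T\log T\le\frac{20}\sigma\sqrt T\log T$. If $2\le T<81$, the
regret is trivially at most $2T\le20\sqrt T\log T$. The second claim is the same
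computation with $T/\sigma$ in place of $T$ and $1$ in place of $\sigma$.
\end{proof}

\section{A Polynomial-Time Implementation}

The proof of the theorem is complete. We add that the learner is efficient, and
that it never needs to compute an angle.

\begin{proposition}
\label{prop:time}
\flow{} can be implemented in time polynomial in $n$ and $T$, with an additive
increase of at most $1$ in its regret.
\end{proposition}

\begin{proof}
Given a unit flow $w$ from $(0,0)$ to $(1,1)$, start at $(0,0)$ and leave each
node along an outgoing edge chosen with probability proportional to $w$. By flow
conservation and induction on the number of steps, this walk uses each edge $e$
with probability $w(e)$. This implements Step~2. It also shows that $\cK$ is the
polytope of unit flows, which is described by $O(n^2)$ linear constraints.

For Step~1, let $v$ be generic and let $c_v$ be the obvious rewards of
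Section~\ref{subsec:challenges}: a horizontal edge at height $y$ passing due
south of $v$ gets $y$, a vertical edge at abscissa $x$ passing due east of $v$
gets $-x$, and every other edge gets $0$. By \eqref{eq:arc}, these also add up to
$\prof(M_P,v)$ along every staircase $P$, so $\ip{c_v}w=\ip{g_v}w$ on $\cK$. We
may thus write $F_t$ using the vectors $c_{v^\tau}$, whose entries are multiples
of $1/n$.

Maximizing $F_t$ is then an explicit concave program. The ellipsoid method
\citep{GrotschelLS88} finds $\hat w\in\cK$ with $F_t(\hat w)\ge F_t(w^t)-\delta$
in time polynomial in $n$, $T$, and $\log(1/\delta)$. Since $F_t$ is $1$-strongly
concave on $[0,1]^E$, we have $\|\hat w-w^t\|_2\le\sqrt{2\delta}$. Since
$\|c_v\|_2\le\sqrt{2n}$, playing $\hat w$ changes the expected profit of the
round by at most $2\sqrt{n\delta}$, which equals $1/T$ for $\delta=1/(4nT^2)$.
Later rounds are unaffected, because each $F_t$ depends only on the valuations.
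\end{proof}

\section{Conclusion and Future Directions}

A single grid and a standard shortest-path learner suffice for regret
$O(\sqrt T\log T)$ against a smooth adversary, once profit is credited to the
edges by angle and length. We do not know whether the logarithm is necessary, or
whether the dependence on $\sigma$ can be improved beyond $1/\sqrt\sigma$ while
keeping the $\tilde O(\sqrt T)$ rate.

\end{document}
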